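# Polynomially Many Classes Can Fail to Reduce the Order of the Per-Class Sample Size for Learning a Shared Categorical Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint learning of graphical models rests on the expectation that classes with a common network can make up for each other's small samples. We study this expectation for pairwise Markov random fields with $m$ categories per variable, bounded potentials and edges of constant root-mean-square strength. All $K$ classes have the same graph, but their parameters may differ. For every $\gamma>0$, we construct a network of fixed size, depending on $\gamma$ and the bound on the potentials, on which every estimator needs order $m$ observations per class whenever $K\le m^\gamma$. This is also the order that suffices for a single class. Four variables already show the effect when $K$ is at most a small multiple of $\sqrt m$. Some restriction on $K$ is necessary: with $p$ variables and order $m^{3p-2}$ classes, four observations per class suffice.

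**Keywords** Data integration · Categorical data · Joint modeling · Minimax lower bound · Network

## 1 Introduction

Pairwise Markov random fields describe conditional dependence among variables of many types. Categorical variables with many levels are especially demanding, since an edge between two variables with $m$ levels carries $(m-1)^2$ parameters. For one population, Klivans and Meka [8] and Wu et al. [16] obtained graph recovery with sample sizes of order $m^5$ and $m^4$, up to logarithms, under an entrywise signal condition.

When data come from several related conditions, it is natural to learn their networks together. Guo et al. [7] and Danaher et al. [4] did so for Gaussian models. Gains that are polynomial in the number of classes $K$ have been proved for multivariate regression [12] and for tests of shared Gaussian edges [14]. Liu and Zhang [10] developed joint learning for multi-parameter exponential families, including categorical variables, through a penalized pseudo-likelihood. Their simulations show a clear benefit from integration. However, the per-class sample size in their Proposition 2 grows with the number of categories and does not decrease with $K$. This raises the question of whether more classes can substitute for more observations per class.

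For two variables they can. With the class label as the conditioning variable, the test of Canonne et al. [3, Theorem 1.3] uses on average $O(mK^{-1/4})$ observations per class when $K\le m^4$. In the other direction, the perturbation argument of Paninski [13] gives a lower bound of order $m/\sqrt K$. We know of no earlier lower bound of order $m$ that remains valid as $K$ grows polynomially.

In this paper, we prove such a bound. Even if all classes have exactly the same graph, polynomially many of them can leave the required per-class sample size at order $m$. The bound holds for every estimator, regardless of computational cost. It rests on two families of models that differ in one strong edge, but agree on all the coincidence patterns likely to appear in the data.

Section 2 introduces the model and Sect. 3 states the results. The construction is given in Sect. 4, followed by a discussion in Sect. 5. The remaining proofs are in the Supplementary Information.

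## 2 Integrative Structural Learning with Categorical Variables

### 2.1 Pairwise Markov Random Field

Let $x=(x_1,\dots,x_p)\in[m]^p$, where $[m]=\{1,\dots,m\}$. The categorical case of the model in [10] is

$$
P(x)\propto\exp\Big\{\sum_r\theta_r(x_r)+\sum_{r<s}\theta_{rs}(x_r,x_s)\Big\}. \tag{1}
$$

Without loss of generality, the rows and columns of each $\theta_{rs}$ sum to zero. The edge set is $E=\{\{r,s\}:\theta_{rs}\ne0\}$.

Densities, inner products and norms on $[m]^2$ are taken with respect to the uniform distribution. Thus $\|\theta_{rs}\|^2=m^{-2}\sum_{x,y}\theta_{rs}(x,y)^2$. When the sufficient statistics are orthonormal under the uniform distribution, $\|\theta_{rs}\|$ is the Frobenius norm in the signal condition of [10].

### 2.2 Data Integration

We have $K$ classes with distributions $P^{(1)},\dots,P^{(K)}$ of the form (1), and $n$ observations from each. All $Kn$ observations are independent and their class labels are known. As in [10], the classes share structure but need not share parameter values.

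## 3 Limits of Edge Recovery

### 3.1 Assumptions

**Assumption 1** (*Bounded potentials*) In every class, all entries of $\theta_r$ and $\theta_{rs}$ lie in $[-\beta,\beta]$.

**Assumption 2** (*Minimum signal*) In every class, $\|\theta_{rs}\|\ge\kappa$ for every edge.

**Assumption 3** (*Common structure*) All classes have the same edge set $E$.

Assumption 3 is the greatest structural similarity that joint modeling can hope for. Given $p,\beta,\kappa$, let $n^*(m,K)$ be the smallest $n$ for which some estimator returns $E$ with probability at least $2/3$ whenever Assumptions 1–3 hold.

### 3.2 Sample Size Results

Our main result is the following.

**Proposition 1** *Let $\gamma>0$, $0<\beta\le1$ and $\kappa=\beta/10$. There exist $p$, $m_0$ and $c>0$, depending only on $\gamma$ and $\beta$, such that*

$$
n^*(m,K)\ge cm\qquad\text{for all } m\ge m_0 \text{ and } K\le m^\gamma .
$$

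*More precisely, if $n\le cm$ and $K\le m^\gamma$, every estimator has worst-case success probability at most $1/2+O(m^{-1/2})$. This holds even if all pairs other than $\{1,2\}$ are known to be edges.*

The network in Proposition 1 is large. For a shorter range of $K$, there is a small explicit example.

**Proposition 2** *Let $p=4$, $\beta>0$ and $\kappa=\frac12\tanh^5(\beta/2)$. There exist $m_0$ and $c>0$, depending only on $\beta$, such that $n^*(m,K)\ge cm$ for all $m\ge m_0$ and $K\le c\sqrt m$.*

Adding isolated nodes extends both results to arbitrarily large networks of bounded degree. The next proposition, obtained with standard tools, shows in what sense they are sharp.

**Proposition 3** *For all $p\ge2$ and $\beta,\kappa>0$, there is $C=C(p,\beta,\kappa)$ such that*

1. *$n^*(m,K)\le Cm$ for every $K\ge1$;*
2. *$n^*(m,K)\le4$ for every $K\ge Cm^{3p-2}$.*

In the setting of Proposition 1, therefore,

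$$
n^*(m,K)\asymp n^*(m,1)\asymp m\qquad\text{uniformly over } K\le m^\gamma,
$$

with constants depending on $\gamma$ and $\beta$. Part 2 shows that $p$ must grow with $\gamma$.

Our assumptions do not include irrepresentability, but the four-node example satisfies a version of it when $\beta$ is small. The population Hessian $Q$ of the negative log-pseudo-likelihood is the quadratic form $h\mapsto\sum_r\mathbb E\operatorname{Var}(h\mid x_{\setminus r})$. For $p=4$, it is within a factor $e^{O(\beta)}$ of its value at the uniform distribution, which is diagonal in orthonormal coding. Hence $Q$ is well conditioned, and $Q_{S^cS}Q_{SS}^{-1}$ has operator norm $O(\beta)$, where $S$ is the true support. This gives the population form of the blockwise condition of Lee and Hastie [9]. We do not claim the entrywise condition of [10], whose threshold shrinks like $1/m$.

## 4 Construction

### 4.1 Templates and Coincidence Patterns

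A *template* consists of a probability space of *types* for each node and a density

$$
W(t_1,\dots,t_p)\propto\exp\Big\{\sum_{r<s}\psi_{rs}(t_r,t_s)\Big\}
$$

with respect to the product of the type distributions. Write $W_A$ for its marginal density on a set $A$ of nodes. We require that:

- each $\psi_{rs}$ has mean zero in either argument, and $|\psi_{rs}|\le\beta/2$;
- each $\psi_{rs}$ is either zero or has $L^2$ norm greater than $\kappa$;
- $W_{\{r\}}=1$ for every node $r$.

The graph of the template consists of the pairs with $\psi_{rs}\neq0$.

A template generates a random model of the form (1). Give each category $x$ of each node $r$ an independent type $t_r(x)$, and set $P(x)\propto W(t(x))$, where $t(x)=(t_1(x_1),\dots,t_p(x_p))$. A *prior* is a distribution on finitely many templates with a common graph.

A *pattern* is a list $\mathbf x=(x^1,\dots,x^j)$ of points of $[m]^p$. Its *density* under a prior is

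$$
H(\mathbf x)=\mathbb E\prod_{i=1}^j\{W(t(x^i))-1\},
$$

where the expectation covers both the template and the types. Let $\rho(\mathbf x)$ count the entries $x^i_r$ that equal $x^{i'}_r$ for some $i'<i$. The *excess* of the pattern is $\rho(\mathbf x)-j$.

Call a node–category pair $v$ a *shared label* if it occurs in $k_v\ge2$ points. Let $A_i$ be the set of nodes at which $x^i$ has a shared label. Integrating out the other types replaces the $i$th factor of $H$ by $W_{A_i}-1$. So $H=0$ unless every $|A_i|\ge2$, in which case we call the pattern *proper*. Since $\sum_i|A_i|=\sum_vk_v$ and $\rho=\sum_v(k_v-1)$,

$$
2(\rho-j)=\sum_i(|A_i|-2)+\sum_v(k_v-2). \tag{2}
$$

**Lemma 1** *Suppose that two priors have different graphs and the same density for every pattern of excess less than an integer $a\ge1$. There are $c,C>0$, not depending on $m$ or $K$, with the following property. If $n\le cm$, every estimator has worst-case success probability at most $1/2+CKm^{-a/2}$ over the models that satisfy Assumptions 1–3 and have one of these two graphs.*

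This is a second moment argument of the kind used for sparse distributions [13] and sparse random graphs with hidden types [1, 11]. Unlike the usual matching of moments up to a fixed degree [3, 17], it requires agreement on patterns of unbounded length.

### 4.2 Illustration with Four Nodes

*Proof of Proposition 2.* Let $J=\tanh(\beta/2)$. The type of node $r$ consists of three signs $u_{rs}$, $s\neq r$. Put $y_{rs}=u_{rs}u_{sr}$, and consider two templates.

- In the first, the three signs at each node are uniform subject to having product one, and $W=\prod_{e\ne\{1,2\}}(1+Jy_e)$.
- In the second, all signs are independent and uniform, and $W=(1+J^5y_{12})\prod_{e\ne\{1,2\}}(1+Jy_e)$.

Only the second has the edge $\{1,2\}$. The potentials are $\operatorname{artanh}(J)y_e$ and $\operatorname{artanh}(J^5)y_{12}$, which meet the required bounds.

Expand the first density as $\sum_TJ^{|T|}\prod_{e\in T}y_e$. Integrating out a node removes $T$ unless $T$ contains none or all three of the pairs at that node. No $T$ contains all three pairs at node 1 or node 2. Hence, if one of these two nodes is integrated out, only sets $T$ inside the retained nodes survive.

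If instead nodes 3 and 4 are integrated out, $T$ is empty or contains all five edges. The product over those five edges is $y_{12}$. Thus both templates have the pair marginals $1+J^5y_{12}$ and $1+Jy_e$, and their one-node marginals equal one.

By (2), a proper pattern of excess less than one has every $|A_i|=2$ and every $k_v=2$. Its density involves only pair marginals and at most two signs from each type. Any two such signs are independent and uniform in both templates. Lemma 1 with $a=1$ finishes the proof. ∎

### 4.3 Matching Patterns of Higher Excess

The example above is exposed by its three-node marginals. To hide an edge at higher order, we combine many parity constraints whose visible effects cancel while their total confounding effect does not. Imposing a global parity through local constraints follows Tanner [15] and Cai et al. [2].

Fix an integer $a\ge2\gamma+1$ and put $q=6a$ and $J=\beta/8$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the uniform probability measure, and define

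$$
\mu(y)=1+2J\cos y .
$$

A *module* is a pair $g=(N,\alpha)$, where $\alpha\in\mathbb T$ and $N\ge N_0$ is an integer. Here $N_0>q^2$ is a sufficiently large constant depending on $q$ and $J$. Write $L=\binom N2+2N$ and $\delta_N=L2^{-L}$, and let $w^{*k}$ denote $k$-fold convolution. Constants in $O(\cdot)$ may depend on $q$ and $J$.

**Lemma 2** *Each module has a positive continuous density $w=w_g$ on $\mathbb T$ satisfying*

$$
\frac12\sum_{z\in\{0,\pi\}}\frac{w(y)\,w^{*(L-1)}(z+\alpha-y)}{w^{*L}(z+\alpha)}=\mu(y). \tag{3}
$$

*It is continuous in $\alpha$ in the supremum norm, is unchanged by $\alpha\mapsto\alpha+\pi$, and satisfies $\|w-\mu\|_\infty=O(2^{-L})$. For $L-q^2\le k\le L$, uniformly in $y$,*

$$
w^{*k}(y)=1+2J^k\cos y+O(J^L\delta_N). \tag{4}
$$

The confounding effect of a module is

$$
\xi(N,\alpha)=\frac12\log\frac{w^{*L}(\alpha)}{w^{*L}(\alpha+\pi)}.
$$

By Lemma 2, it is continuous in $\alpha$, and

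$$
\xi(N,\alpha+\pi)=-\xi(N,\alpha),\qquad \xi(N,0)=J^L\{2+o(1)\}\quad(N\to\infty). \tag{5}
$$

**The template of a list of modules.** Take a finite list of modules and put $p=2+\sum_gN_g$. Partition $\{3,\dots,p\}$ into sets $V_g$ of sizes $N_g$. Let $T_g$ consist of the $L_g$ pairs inside $V_g\cup\{1,2\}$ other than $\{1,2\}$.

The type of node $r$ contains an angle $u_{rs}\in\mathbb T$ for each pair $\{r,s\}\ne\{1,2\}$. Nodes 1 and 2 also carry $\sigma_1,\sigma_2\in\{0,\pi\}$. Types are uniform subject to the following constraints for every $g$:

$$
\sum_{s:\{r,s\}\in T_g}u_{rs}=0\ \ (r\in V_g),\qquad
\sum_{s\in V_g}u_{1s}=\sigma_1+\alpha_g,\qquad
\sum_{s\in V_g}u_{2s}=\sigma_2. \tag{6}
$$

Put $y_{12}=\sigma_1+\sigma_2$, and $y_{rs}=u_{rs}+u_{sr}$ for all other pairs. Adding the constraints gives

$$
\sum_{e\in T_g}y_e=y_{12}+\alpha_g. \tag{7}
$$

Let $T_0$ be the set of pairs that join two different sets $V_g$. Define

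$$
W\propto e^{\tau\cos y_{12}}\prod_g\prod_{e\in T_g}w_g(y_e)\prod_{e\in T_0}\mu(y_e),
\qquad \tau=-\sum_g\xi(g). \tag{8}
$$

After centering, $\log\mu$ has supremum norm at most $\beta/3$ and $L^2$ norm at least $\frac45\sqrt2J>\beta/10$. For large $N_0$, the centered $\log w_g$ therefore also meet the template bounds. These potentials have mean zero in either type, because each single angle is uniform. The remaining potential is $\tau\cos\sigma_1\cos\sigma_2$, which is admissible when $\tau=0$ or $|\tau|=\beta/4$.

To describe the marginals, define

$$
\varphi_{g,k}(z;y_1,\dots,y_k)=\prod_{l=1}^kw_g(y_l)\cdot
\frac{w_g^{*(L-k)}(z+\alpha-\sum_ly_l)}{w_g^{*L}(z+\alpha)} .
$$

**Lemma 3** *Let $|A|\le q$, let $k_g$ be the number of pairs of $T_g$ inside $A$, and put*

$$
D_A(z)=\prod_g\varphi_{g,k_g}\big(z;(y_e)_{e\in T_g,\,e\subset A}\big)\prod_{e\in T_0,\,e\subset A}\mu(y_e).
$$

*Then $W_A=D_A(y_{12})$ if $\{1,2\}\subset A$, and $W_A=\{D_A(0)+D_A(\pi)\}/2$ otherwise. In particular, $W_{\{r\}}=1$, $W_{\{1,2\}}=1$, and $W_e=\mu(y_e)$ for every other pair $e$.*

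Thus the pair marginals do not reveal which module a node belongs to. The *prior of a list* chooses the partition $(V_g)$ uniformly at random. The next lemma reduces infinitely many patterns to finitely many additive statistics.

**Lemma 4** *There is a finite set $\mathcal F$ of real functions of modules, each continuous in $\alpha$, with the following properties.*

1. *If two lists have the same $p$ and the same $\sum_gf(g)$ for every $f\in\mathcal F$, their priors give the same density to every pattern of excess less than $a$.*
2. *For each $f\in\mathcal F$, there are $b_f\in\mathbb R$ and an integer $h_f\ge1$ such that*

$$
f(N,0)-f(N,\pi)=J^L\{b_fN^{h_f}+o(1)\}\qquad(N\to\infty).
$$

The inequality $h_f\ge1$ is the key. A pattern can detect a module only by touching one of its $N$ nodes, whereas the confounding effect in (5) has no factor of $N$.

*Proof of Proposition 1.* Write $\Gamma(g)=((f(g))_{f\in\mathcal F},\xi(g))$. Let $\mathcal G$ be the additive group generated by all differences $\Gamma(N,\alpha')-\Gamma(N,\alpha)$. Moving $\alpha'$ to $\alpha$ joins each generator to zero, so $\mathcal G$ is path-connected. A path-connected subgroup of a Euclidean space is a linear subspace; this is a special case of Yamabe's theorem [18].

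We claim that $(0,1)\in\mathcal G$. Otherwise some linear functional vanishes on $\mathcal G$ but not at $(0,1)$. There are then constants $\lambda_f$ such that, for every $N\ge N_0$,

$$
\xi(N,0)-\xi(N,\pi)=\sum_f\lambda_f\{f(N,0)-f(N,\pi)\}.
$$

Divide by $J^L$. By (5) and Lemma 4, the polynomial $\sum_f\lambda_fb_fN^{h_f}$ tends to 4 as $N\to\infty$. This is impossible, because it has no constant term.

Consequently $(0,\beta/4)\in\mathcal G$. Writing this vector as a finite sum of generators gives two lists $U$ and $U'$ with the same module sizes and the same sums of every $f\in\mathcal F$. Their sums of $\xi$ differ by $\beta/4$.

Let $\bar U$ be $U$ with every $\alpha$ replaced by $\alpha+\pi$. By (5), the concatenated list $(U,\bar U)$ has $\tau=0$, while $(U',\bar U)$ has $|\tau|=\beta/4$. The first graph contains every pair except $\{1,2\}$, and the second is complete. By Lemma 4, the two priors agree on all patterns of excess less than $a$. Lemma 1 now applies, and $Km^{-a/2}\le m^{-1/2}$. ∎

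## 5 Conclusion and Discussion

A common graph does not always let classes share the cost of having many categories. Under Assumptions 1–3, no general guarantee can replace the per-class sample size in [10] by the total sample size, or reduce it below order $m$ using polynomially many classes. This is compatible with gains from integration in the dependence on the number of variables or on the signal strength. It also leaves room for gains when classes share parameter values, since identical classes can simply be pooled.

Our proof gives no explicit bound on the network size in Proposition 1. Proposition 3 shows that $p$ must be at least linear in $\gamma$. Whether a linear size suffices remains open.

## Supplementary Information

### S1 Proof of Lemma 1

Under either prior, generate the $K$ classes independently.

*The models are admissible.* Consider the matrices $\psi_{rs}(t_r(\cdot),t_s(\cdot))$ and fix a small $\varepsilon>0$. By Hoeffding's inequality and a union bound, all their row and column means are at most $\varepsilon$ in absolute value, except with probability $Ce^{-cm}$. By the bounded differences inequality, their mean squares are within $\varepsilon$ of $\mathbb E\psi_{rs}^2$, with an exceptional probability of the same form. Center the matrices and absorb the row and column means into the node potentials. For small enough $\varepsilon$, Assumptions 1 and 2 then hold, and the graph is that of the prior.

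*One class under Poisson sampling.* Given the template and the types, observe independent counts with distributions $\operatorname{Poisson}(\lambda m^{-p}W(t(x)))$, $x\in[m]^p$. Let $\mathbb U$ be their law when $W\equiv1$. The likelihood ratios $\ell,\ell'$ of two such laws with respect to $\mathbb U$ satisfy

$$
\mathbb E_{\mathbb U}\,\ell\ell'=\exp\Big[\lambda m^{-p}\sum_x\{W(t(x))-1\}\{W'(t'(x))-1\}\Big].
$$

Let $\ell_0,\ell_1$ be the likelihood ratios averaged over the two priors and the types. Expanding the exponential gives

$$
\mathbb E_{\mathbb U}(\ell_1-\ell_0)^2=\sum_{j\ge1}\frac{\lambda^j}{j!}\,
\mathbb E_{\mathbf x}\{H_1(\mathbf x)-H_0(\mathbf x)\}^2,
$$

where $\mathbf x$ consists of $j$ independent uniform points.

Let $B\ge1$ bound $|W-1|$ for all the templates. The squared difference is at most $4B^{2j}$, and it vanishes unless $\rho(\mathbf x)\ge j+a$. Given the earlier entries, each of the $pj$ entries of $\mathbf x$ is a repeat with probability at most $j/m$. A union bound over sets of $j+a$ entries gives

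$$
\Pr\{\rho(\mathbf x)\ge j+a\}\le2^{pj}(j/m)^{j+a}.
$$

Take $\lambda=m/(2^{p+1}eB^2)$. Since $j^j/j!\le e^j$,

$$
\mathbb E_{\mathbb U}(\ell_1-\ell_0)^2\le4m^{-a}\sum_{j\ge1}j^a2^{-j}.
$$

The two Poisson mixtures are therefore within total variation distance $Cm^{-a/2}$.

*Fixed sample size.* Let $b>0$ be a lower bound on all the densities $W$, and suppose $n\le b\lambda/2$. The total count is at least $n$ except with probability $e^{-cm}$. On that event, the first $n$ points in a random ordering form an independent sample from $P$. Hence the mixtures for $n$ observations are also within distance $Cm^{-a/2}$, and those for $K$ classes are within $CKm^{-a/2}$.

Under one of the two priors, any estimator thus succeeds with probability at most $1/2+CKm^{-a/2}$. Excluding inadmissible models changes this by at most $CKe^{-cm}$, which is absorbed in the bound. ∎

### S2 Proof of Lemma 2

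Consider the complete metric space of continuous densities $w$ with $\|w-\mu\|_\infty\le1/4$. On it, $\|w-1\|_\infty\le1/2$ and $w^{*k}-1=(w-1)^{*k}$. Hence $\|w^{*k}-1\|_\infty\le2^{-k}$, and $w\mapsto w^{*k}$ has Lipschitz constant at most $k2^{1-k}$.

Write the left side of (3) as $wR_w$, and define

$$
\Phi(w)=\frac{\mu/R_w}{\int\mu/R_w}.
$$

The preceding bounds show that $\|\Phi(w)-\mu\|_\infty=O(2^{-L})$ and that $\Phi$ has Lipschitz constant $O(L2^{-L})$, uniformly in $\alpha$. For large $N_0$, it is a contraction of the space into itself.

Its fixed point is positive and satisfies $wR_w\propto\mu$. Both sides integrate to one, so (3) holds. The map $\Phi$ is continuous in $\alpha$ and unchanged by $\alpha\mapsto\alpha+\pi$, and its unique fixed point inherits both properties.

Finally, the Fourier coefficients satisfy $\hat w(0)=1$, $\hat w(\pm1)=J+O(2^{-L})$ and $\sum_{|h|\ge2}|\hat w(h)|^2=O(4^{-L})$. Substitution in $w^{*k}(y)=\sum_h\hat w(h)^ke^{ihy}$ gives (4). ∎

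### S3 Proof of Lemma 3

We first work under the product of the type distributions. Consider a character $\chi=\exp(i\sum_eh_ey_e)$, where the $h_e$ are integers and $h_{12}$ is taken modulo 2. It factors over the nodes. By (6), $\mathbb E(\chi\mid t_A)=0$ unless both of the following hold:

- at each node in $V_g\setminus A$, the coefficients $h_e$ are constant on its pairs in $T_g$ and zero on its other pairs;
- at each node in $\{1,2\}\setminus A$, the coefficients are constant on its pairs in each $T_g$, and the sum of these constants and $h_{12}$ is even.

Suppose they hold. Each $V_g\setminus A$ is nonempty. Its nodes are joined in $T_g$ to each other and to nodes 1 and 2, so all the constants belonging to module $g$ agree. Subtracting the corresponding multiples of (7) removes every coefficient on a pair not contained in $A$. Thus $\chi$ is a function of $y_A=(y_e)_{e\subset A}$.

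Taking $A=\emptyset$ shows that $y$ is uniform on the solution set of (7). In particular, $y_A$ is uniform, since $A$ omits some pair of every $T_g$. Moreover, $W$ is a continuous function of $y$, so it is a uniform limit of linear combinations of characters. Therefore $W_A=\mathbb E(W\mid t_A)$ is a function of $y_A$. It follows that $W_A$ is the density of $y_A$ under (8).

Under (8), the probability of $y_{12}=z$ is proportional to

$$
e^{\tau\cos z}\prod_gw_g^{*L_g}(z+\alpha_g).
$$

By the choice of $\tau$, this is the same for $z=0$ and $z=\pi$. Given $y_{12}=z$, the vectors $(y_e)_{e\in T_g}$ are independent, and any $k\le q^2$ coordinates from module $g$ have density $\varphi_{g,k}(z;\cdot)$. The variables in $T_0$ are independent of these and of each other, with density $\mu$. This proves the formula. The statement about pairs follows from (3). ∎

### S4 Proof of Lemma 4

*Definition of $\mathcal F$.* Let $\mathcal L$ be the family of all functions

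$$
\Lambda(g)=\int_{\mathbb T^I}\chi(u)\prod_{i=1}^{l}\varphi_{g,k_i}(z_i;y^i(u))\,du .
$$

Here $l\le q$, $I\le q^2$, $k_i\le q^2$ and $z_i\in\{0,\pi\}$. Each coordinate of $y^i(u)$ is a sum of two coordinates of $u$, and $\chi$ is a character whose frequencies are at most $q$ in absolute value. This family is finite. Let $\mathcal F$ consist of the real and imaginary parts of

$$
N^h\Lambda_1(g)\cdots\Lambda_k(g),\qquad 1\le h\le q,\quad 0\le k\le q,\quad \Lambda_1,\dots,\Lambda_k\in\mathcal L .
$$

These functions are continuous in $\alpha$ by Lemma 2.

*Part 1.* Fix a proper pattern of excess less than $a$. Call a point *large* if $|A_i|\ge3$. By (2),

$$
\sum_{i\text{ large}}|A_i|\le q,
\qquad
\sum_{i:\,v\text{ occurs in }x^i}(|A_i|-1)\le q\quad\text{for every shared label } v. \tag{9}
$$

In particular, Lemma 3 applies to every $A_i$.

By the second bound, $\prod_i(W_{A_i}-1)$ involves at most $q$ angles from each type. At any one node, the constraints (6) involve disjoint sets of more than $q$ angles. We may therefore compute the expectation as though all angles and all $\sigma$'s were independent and uniform.

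By Lemma 3, the factors from points that are not large do not depend on the list or on the partition $(V_g)$. Let $R$ be the union of the sets $A_i\setminus\{1,2\}$ over the large points, so that $|R|\le q$. The random partition induces a partition $\mathcal B$ of $R$, together with an injective assignment $B\mapsto g(B)$ of its parts to entries of the list. Each such outcome has probability

$$
\frac{1}{(p-2)_{|R|}}\prod_{B\in\mathcal B}(N_{g(B)})_{|B|}, \tag{10}
$$

where $(N)_k=N(N-1)\cdots(N-k+1)$.

Fix an outcome and expand the product of $W_{A_i}-1$ over the large points. Condition on the $\sigma$'s and write out the averages over $z$ in Lemma 3. Each resulting integrand is a product of factors $\varphi_{g(B),k}$ and factors $\mu$.

Integrate out the angles that occur in no factor $\varphi$. By (9), at most $q^2$ angles remain. The product of the factors $\mu$ becomes a trigonometric polynomial of degree at most $q$ in each of them. This polynomial depends on $\mathcal B$ but not on the modules assigned to its parts.

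Expand it in characters. Different parts use disjoint pairs of nodes, and hence disjoint angles, so each integral factors over the parts. The conditional pattern density is thus a linear combination of products $\prod_B\Lambda_B(g(B))$ with $\Lambda_B\in\mathcal L$. Its coefficients do not depend on the list or the assignment.

Averaging with the weights (10) leaves sums of the form

$$
\sum_{g(\cdot)\text{ injective}}\ \prod_{B\in\mathcal B}F_B(g(B)),\qquad F_B(g)=(N_g)_{|B|}\Lambda_B(g).
$$

By inclusion–exclusion over coincidences among the $g(B)$, each is a fixed polynomial in the quantities $\sum_g\prod_{B\in\mathcal C}F_B(g)$, where $\emptyset\ne\mathcal C\subset\mathcal B$. The product of falling factorials in such a quantity is a polynomial in $N_g$ of degree at most $q$, with no constant term. So each quantity is a linear combination of the sums $\sum_gf(g)$, $f\in\mathcal F$. This proves part 1.

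*Part 2.* Let $\alpha\in\{0,\pi\}$, and recall that $w$ is the same for both values. By (4),

$$
\varphi_{g,k}(z;y)=\prod_lw(y_l)\Big[1+2J^L\cos\alpha\,\Big\{J^{-k}\cos\Big(z-\sum_ly_l\Big)-\cos z\Big\}+O(J^L\delta_N)\Big].
$$

Since $w=\mu+O(\delta_N)$, every $\Lambda\in\mathcal L$ satisfies

$$
\Lambda(N,\alpha)=\Lambda^\circ_N+\Lambda'J^L\cos\alpha+O(J^L\delta_N).
$$

Here $\Lambda'$ is a constant, while $\Lambda^\circ_N$ does not depend on $\alpha$ and is within $O(\delta_N)$ of a constant. For a product of at most $q$ such functions, the values at $\alpha=0$ and $\alpha=\pi$ therefore differ by $J^L\{b+O(\delta_N)\}$ for some constant $b$. Multiplying by $N^h$ and using $N^q\delta_N\to0$ proves part 2. ∎

### S5 Proof of Proposition 3

Constants here depend only on $p,\beta,\kappa$. By Assumption 1, all marginal and conditional densities lie in $[1/C,C]$. It suffices to test each pair with error probability at most $1/(3p^2)$. Write $X,Y$ for the two variables, $\theta$ for their interaction and $Z$ for the remaining variables.

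*Part 1.* We use one class, and combine approximation on boxes, in the spirit of [5], with a collision statistic [6]. Define

$$
a_x(z)=mP(X=x\mid z),\qquad b_y(z)=mP(Y=y\mid z),\qquad G_P(x,y)=\mathbb E_P\,a_x(Z)b_y(Z).
$$

Let $F$ be the density of $(X,Y)$ and $F_z$ its conditional density given $Z=z$. If $\theta=0$, then $F=G_P$.

In general, $\log\{F_z/(ab)\}$ equals $\theta$ plus a function of $x$ and a function of $y$. Also, $F_z-ab$ has zero row and column means. Hence

$$
\langle\theta,F_z-ab\rangle=\Big\langle\log\frac{F_z}{ab},\,F_z-ab\Big\rangle\ge c\Big\|\log\frac{F_z}{ab}\Big\|^2\ge c\|\theta\|^2 .
$$

Averaging over $z$ and applying the Cauchy–Schwarz inequality gives $\|F-G_P\|\ge\eta:=c\kappa$ for every edge.

There are at most $2^{pm}$ boxes $S_1\times\dots\times S_p$. For any fixed $\delta>0$, Hoeffding's inequality shows that $O(m)$ observations estimate all their probabilities within $\delta$, with any prescribed constant confidence. Choose a model $P'$ that satisfies Assumption 1 and matches these empirical probabilities within $\delta$. Any function $\prod_rh_r(x_r)$ with $0\le h_r\le1$ is an average of indicators of boxes. Its expectations under $P$ and $P'$ thus differ by at most $2\delta$.

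Define $a'_x,b'_y$ from $P'$. By (1), each of $a'_x$ and $b_y$ is a ratio of two averages of product functions of $z$, with factors in $[1/C,C]$. Approximate the reciprocal of the denominator uniformly by a polynomial. It follows that, for any $\varepsilon>0$, a small enough $\delta$ independent of $m$ makes the expectations of

$$
h(X)b_y(Z),\qquad a'_x(Z)b_y(Z),\qquad a'_x(Z)h(Y)\qquad(|h|\le1)
$$

under $P$ and $P'$ differ by at most $\varepsilon$. Each approximation in the following chain therefore has error at most $\varepsilon$ in $L^1([m]^2)$:

$$
\begin{aligned}
G_P&=\mathbb E_P[m1_{X=x}b_y]\approx\mathbb E_{P'}[m1_{X=x}b_y]=\mathbb E_{P'}[a'_xb_y]\\
&\approx\mathbb E_P[a'_xb_y]=\mathbb E_P[a'_xm1_{Y=y}]\approx\mathbb E_{P'}[a'_xm1_{Y=y}]=G_{P'}.
\end{aligned}
$$

Both ends are bounded, so $\|G_P-G_{P'}\|\le\eta/4$ for small $\varepsilon$.

With $n$ fresh observations, form the U-statistic with kernel

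$$
m^21_{(X,Y)=(X',Y')}-G_{P'}(X,Y)-G_{P'}(X',Y')+\|G_{P'}\|^2 .
$$

Its mean is $\|F-G_{P'}\|^2$, which is at most $\eta^2/16$ for a non-edge and at least $9\eta^2/16$ for an edge. The kernel has second moment $O(m^2)$ and a bounded conditional mean given one observation. The variance is therefore $O(m^2/n^2+1/n)$. By Chebyshev's inequality, thresholding at $\eta^2/4$ succeeds when $n\ge Cm$.

*Part 2.* We use a statistic of degree four, as in [3]. Let $\mathcal E_1$ and $\mathcal E_2$ be the events that the four observations of a class have, for some $x,x',y,y',z$, the respective forms

$$
\begin{aligned}
&(x,y,z),\ (x',y',z),\ (x,y,z),\ (x',y',z);\\
&(x,y,z),\ (x',y',z),\ (x,y',z),\ (x',y,z).
\end{aligned}
$$

Each has probability at most $Cm^{2-3p}$, and

$$
\Pr(\mathcal E_1)-\Pr(\mathcal E_2)=\frac12\sum_{x,x',y,y',z}\{P(x,y,z)P(x',y',z)-P(x,y',z)P(x',y,z)\}^2 .
$$

This is zero for a non-edge. For an edge, the expression in braces has absolute value at least

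$$
cm^{-2p}\,|\theta(x,y)+\theta(x',y')-\theta(x,y')-\theta(x',y)|.
$$

The last factor has mean square $4\|\theta\|^2$, so the difference of probabilities is at least $c\kappa^2m^{2-3p}$ in every class. The average of $1_{\mathcal E_1}-1_{\mathcal E_2}$ over the classes has variance at most $Cm^{2-3p}/K$. Chebyshev's inequality gives the required test when $K\ge Cm^{3p-2}$. ∎
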